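# An Area Proof of the Regret Bounds for $m$-ary Universal Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The $m$-ary version of the Feder–Merhav–Gutman predictor was shown by Bhatt to have worst-case regret of order $\sqrt n$, uniformly in $m$. A short, self-contained proof of this theorem is given, with no loss in the constants. The upper bound is obtained by following the area under one curve, which grows in each round by at most a rectangle and a triangle. The lower bound is read off from the sequence $1,2,1,2,\ldots$.**

## I. Introduction

A sequence $y^n\in[m]^n$ is revealed one letter at a time. Before seeing $y_t$, a predictor $\mathscr P$ guesses it by sampling from a pmf $\mathbf p_t$ that depends on $y^{t-1}$. Let $k_{j,t}$ be the number of occurrences of $j$ in $y^t$. Under the Hamming loss, the *regret* is the expected number of correct guesses by which $\mathscr P$ trails the best constant guess:

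$$\mathrm{Reg}(\mathscr P,y^n):=\max_{j\in[m]}k_{j,n}-\sum_{t=1}^n\mathbf p_t(y_t). \tag{1}$$

Its maximum over $y^n$ is denoted by $\mathrm{Reg}(\mathscr P)$.

Bhatt [1] extended the binary predictor of Feder, Merhav and Gutman (FMG) [2] to a predictor $\mathscr P^{\mathrm{FMG}}$ on any finite alphabet, by viewing it as a follow-the-regularized-leader (FTRL) method. The main result there [1, Theorem 1] is

$$\max\left\{\frac{\sqrt n}{16}-3m^2,\ \sqrt{\frac{n}{8\pi}}\right\}\le \mathrm{Reg}(\mathscr P^{\mathrm{FMG}})\le 2\sqrt n. \tag{2}$$

Its proof combines the general FTRL regret theorem for strongly convex regularizers, a computation on a sequence of period $m$, and an estimate for the simple random walk. We prove the following directly, without any of these ingredients.

*Theorem 1:* For all $m\ge2$ and $n\ge1$,

$$\frac14\sqrt n\le \mathrm{Reg}(\mathscr P^{\mathrm{FMG}})\le\frac32\sqrt n.$$

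Since $8\pi>16$, Theorem 1 implies all of (2).

*Organization:* Section II recalls the predictor. Section III proves Theorem 1, with remarks on earlier work after each bound. Section IV compares the argument with existing proofs.

*Notation:* We write $[m]=\{1,\ldots,m\}$ and $x^+=\max\{x,0\}$. The set of pmfs on $[m]$ is $\Delta^{m-1}$, the all-ones vector is $\mathbf 1$, and $\mathbf k_t=(k_{1,t},\ldots,k_{m,t})$.

## II. The FMG strategy in threshold form

Let $\eta_t=1/\sqrt t$. At time $t$, the predictor $\mathscr P^{\mathrm{FMG}}$ uses the Euclidean projection of $\mathbf x_t=\frac1m\mathbf 1+\eta_t\mathbf k_{t-1}$ onto $\Delta^{m-1}$. This projection has the familiar form

$$\mathbf p_t(j)=\eta_t\,(k_{j,t-1}-\theta_t)^+, \tag{3}$$

where the *threshold* $\theta_t\in\mathbb R$ makes these numbers sum to $1$. Such a threshold exists by continuity.

Formula (3) is also how the predictor is written in [1, (9)–(10)], up to a change of variable. To check it, note that the $j$-th coordinate of $\mathbf x_t-\mathbf p_t$ is $\frac1m+\eta_t\min\{k_{j,t-1},\theta_t\}$, which is maximal whenever $\mathbf p_t(j)>0$. Hence every pmf $\mathbf q$ has $\langle\mathbf x_t-\mathbf p_t,\mathbf q-\mathbf p_t\rangle\le0$, and so $\|\mathbf x_t-\mathbf q\|_2\ge\|\mathbf x_t-\mathbf p_t\|_2$.

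## III. Bounds on the regret

### A. Upper bound by an area

Fix $y^n$, and put $\eta_{n+1}:=\eta_n$, as no prediction is made at time $n+1$. For $1\le t\le n+1$, consider the total mass that (3) would assign with threshold $h$, capped at $1$, and the area under this curve:

$$g_t(h):=\min\Big\{1,\ \eta_t\sum_{j=1}^m(k_{j,t-1}-h)^+\Big\},\qquad A_t:=\int_0^\infty g_t(h)\,dh.$$

All counts start at zero, so $A_1=0$.

*Growth in one round.* Round $t$ raises a single count, from $k:=k_{y_t,t-1}$ to $k+1$. For $h\le\theta_t$ the curve cannot rise, because $g_t(h)$ is already $1$. For $h>\theta_t$, since $\eta_{t+1}\le\eta_t$,

$$g_{t+1}(h)-g_t(h)\le\eta_t\big[(k+1-h)^+-(k-h)^+\big]. \tag{4}$$

The bracket equals $1$ for $h\le k$, falls linearly to $0$ on $[k,k+1]$, and vanishes afterwards. Its area to the right of $\theta_t$ is therefore at most that of a rectangle, $(k-\theta_t)^+$, plus that of a triangle, $\frac12$. By (3),

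$$A_{t+1}-A_t\le\mathbf p_t(y_t)+\frac{\eta_t}{2}. \tag{5}$$

*The final area.* Let $K=\max_jk_{j,n}$. Keeping only the most frequent letter gives $g_{n+1}(h)\ge\min\{1,(K-h)^+/\sqrt n\}$. So the region under $g_{n+1}$ covers the rectangle $[0,K]\times[0,1]$, except possibly for points in a corner triangle with legs $\sqrt n$ and $1$. Thus

$$A_{n+1}\ge K-\frac{\sqrt n}{2}. \tag{6}$$

Summing (5) over $t$, and using (6) and $\sum_{t=1}^n t^{-1/2}\le2\sqrt n$, we get

$$\mathrm{Reg}(\mathscr P^{\mathrm{FMG}},y^n)=K-\sum_{t=1}^n\mathbf p_t(y_t)\le\frac{\sqrt n}{2}+\frac12\sum_{t=1}^n\eta_t\le\frac32\sqrt n.\qquad\blacksquare$$

*Remark 1:* Telescoping a potential is a classical way to bound regret [3], and potentials defined by an integral appear in binary prediction, for example in [4]. The closest earlier argument is the potential analysis of FTRL in [5, Chapter 7] and [6, Appendix A.2]. In fact, when $\theta_t\ge0$,

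$$A_t=\theta_t+\frac{\|\mathbf p_t\|_2^2}{2\eta_t}=\max_{\mathbf q\in\Delta^{m-1}}\Big\{\langle\mathbf q,\mathbf k_{t-1}\rangle-\frac{\|\mathbf q\|_2^2}{2\eta_t}\Big\}. \tag{7}$$

Up to normalization, this is the usual FTRL potential, and its expression through the threshold is also known [7, Section 13.5.4]. Our contribution is to treat it as the area under a capped curve and to bound its growth pointwise, which we have not seen elsewhere. The proof does not use (7). The constant $3/2$ is not new either: the FTRL calculation in [1] gives it if the factor $\frac12$ in the regularizer is kept.

### B. Lower bound by alternation

Whatever the value of $m$, take $z^n=1,2,1,2,\ldots$. Cut it into $\lceil n/2\rceil$ blocks $(1,2)$, where the last block is a lone $1$ if $n$ is odd. The best constant guess is correct once per block.

- At odd $t$, letters $1$ and $2$ are tied. Then $\mathbf p_t(1)=\mathbf p_t(2)$, so $\mathbf p_t(1)\le\frac12$.
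- At even $t$, letter $1$ leads by one. By (3), either $\mathbf p_t(2)=0$ or $\mathbf p_t(1)=\mathbf p_t(2)+\eta_t$. In both cases $\mathbf p_t(2)\le\frac{1-\eta_t}{2}$.

Since $\eta_n\le\eta_t\le1$, every block, complete or not, contributes at most $1-\eta_n/2$ to $\sum_t\mathbf p_t(z_t)$. Therefore

$$\mathrm{Reg}(\mathscr P^{\mathrm{FMG}},z^n)\ge\Big\lceil\frac n2\Big\rceil\frac{\eta_n}{2}\ge\frac{\sqrt n}{4}.$$

This completes the proof of Theorem 1. $\blacksquare$

*Remark 2:* Alternation is a standard hard input in binary prediction [2], and it is the case $m=2$ of the periodic sequence in [1, Section III-B]. Using just two letters for every $m$ makes it unnecessary to compute the threshold or to discard initial rounds. This removes the term $-3m^2$, and one sequence then gives both lower bounds in (2).

*Remark 3:* In [1], the term $\sqrt{n/(8\pi)}$ comes from a separate statement about all predictors [1, Theorem 2], proved by a fair-coin argument that goes back to Cover [8]. The main theorem (2) concerns only $\mathscr P^{\mathrm{FMG}}$, so we neither use nor reprove that statement.

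## IV. Discussion

We derived both sides of (2) from the formula (3) alone. The shortest earlier proof of the upper bound that we know is the FTRL argument of [5], [6], specialized to the simplex. It works with the $m$-dimensional maximization in (7). Strong convexity and the optimality condition show that the objective falls off quadratically around $\mathbf p_t$. This loss is then traded against the displacement $\mathbf p_{t+1}-\mathbf p_t$ by completing a square, and the change of regularizer is handled as a further term. The dual version uses the smoothness of the conjugate of a strongly convex function for the same purpose.

Here the one-variable inequality (4) replaces these steps. Consecutive predictions are never compared, and there is no need to know how the threshold or the support moves. The argument also shows why $m$ is absent from the bound: each round changes one count, and the final estimate looks at one count.

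The particular weights played little role. For any $1\ge\eta_1\ge\cdots\ge\eta_n>0$, the same lines show that the worst-case regret of (3) lies between $n\eta_n/4$ and $\frac{1}{2\eta_n}+\frac12\sum_{t=1}^n\eta_t$. It would be interesting to know whether tracking the area discarded in (5) and (6) identifies the exact worst sequences for $m>2$, a question raised in [1].
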